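\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Fast matrix-vector multiplication over arbitrary fields via subspace covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fast matrix-vector multiplication via subspace covers}
\institute{}
\maketitle

\begin{abstract}
Binary matrices of bounded twin-width or bounded VC-dimension admit fast matrix-vector products, even when no certificate of their structure is given. The known algorithms look for rows that are equal or nearly equal. A matrix of real numbers usually has no such rows.

We replace equality by linear dependence. Let $M$ be an $n\times n$ matrix over any field. Suppose that, for constants $c,d,\alpha\ge1$, its rows restricted to any $m$ columns lie in a union of at most $cm^\alpha$ subspaces of dimension at most $d$. We preprocess $M$ deterministically in time $\fO(n^2)$, without being given the subspaces, so that matrix-vector products take time $\tO(n^{2-1/\alpha})$. Field operations are exact and have unit cost, and the power of the hidden logarithm depends on $d$. For linear circuits over the reals, the exponent is optimal for every integer $\alpha$.

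We then prove a dichotomy for all submatrix-closed classes that do not contain arbitrarily large superregular matrices (those with no vanishing minor). Either the class satisfies the above condition, and so has truly subquadratic products, or it needs linear circuits of size $\Omega(n^2/\log n)$.

The case $\alpha=1$ includes every matrix that has bounded grid rank, the analogue of bounded twin-width over infinite fields, in some unknown ordering. Such a matrix can therefore be multiplied with an arbitrary matrix in time $\tO(n^2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we may preprocess an $n\times n$ matrix $M$ and must then compute $Mv$ for vectors $v$ that arrive one at a time. Which properties of $M$ let us do much better than $n^2$ operations per vector? We are interested in algorithms that see only the entries of $M$, and receive no ordering, factorization or geometric model that explains them.

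For \emph{binary} matrices this question now has good answers. Anand, van den Brand, and McCarty~\cite{ABM} showed that VC-dimension $d$ allows products in time $\tO(n^{2-1/d})$ after $\tO(n^2)$ preprocessing.\footnote{The notation $\tO(\cdot)$ hides a power of $\log n$. In our results this power, like the constants in $\fO(\cdot)$, depends on the fixed parameters but not on the field.} Hence every proper submatrix-closed class of binary matrices has truly subquadratic products. Kozma, Lee, and Opler~\cite{KLO} obtained $\tO(n)$ time for bounded twin-width with no ordering given; see also~\cite{BGKM}. Bonnet, Duron, Pilipczuk, Soko{\l}owski, and Toru\'nczyk~\cite{BDPST} reached the optimal $\fO(n^2)$ preprocessing and $\fO(n)$ product time for all classes of linear neighborhood complexity.

The applications that motivate these works, such as optimization and machine learning, involve matrices of real numbers. Here much less is known. The algorithms above exploit pairs of rows or columns at small Hamming distance, but already in a generic real matrix of rank two, any two rows differ in every position. The non-binary extension in~\cite{ABM} pays a factor equal to the number of distinct values in a column, which is typically $n$. Bonnet, Giocanti, Ossona de Mendez, and Thomass\'e~\cite{TW5} proposed \emph{grid rank} as the analogue of twin-width over infinite fields. They expected that two rational matrices of bounded grid rank can be multiplied in almost quadratic time, and left this open.

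In this paper we extend both the near-linear and the subquadratic part of the binary theory to arbitrary fields, with a single algorithm. We also show that, unless a class contains large superregular matrices, this algorithm is truly subquadratic whenever any linear circuit is.

\smallskip
\noindent\emph{Subspace covers.} Let $M$ be a matrix over a field $\F$, and write $M[X,J]$ for its submatrix with rows $X$ and columns $J$. The \emph{covering number} $\tau_d(J)$ is the least number of subspaces of $\F^J$, each of dimension at most $d$, whose union contains all rows of $M$ restricted to $J$. For an integer $d\ge1$ and reals $c,\alpha\ge1$, we call $M$ \emph{$(c,d,\alpha)$-coverable} if
\[
\tau_d(J)\le c\,|J|^{\alpha}\qquad\text{for every non-empty set $J$ of columns.}
\]
This property is inherited by submatrices and does not depend on the order of rows or columns. For binary matrices, $\tau_1(J)$ counts the distinct non-zero rows on $J$ (if there are any). Thus $d=1$ recovers VC-density $\alpha$, and $d=\alpha=1$ recovers linear neighborhood complexity.

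Field operations and zero tests have unit cost. Our preprocessing outputs a \emph{linear circuit}: an acyclic directed graph whose wires carry constants from $\F$, and whose gates compute the corresponding linear combinations of their predecessors. Its \emph{size} $s$ is the number of wires. A circuit for $v\mapsto Mv$ can be evaluated in time $\fO(n+s)$, and reversing its wires computes $v^\intercal M$ in the same time.

\smallskip
\noindent\emph{Our results.} The first theorem is the algorithm. It tolerates adversarial corruption of the entries.

\begin{theorem}\label{thm:alg}
Fix $c,d,\alpha$. Let $M\in\F^{n\times n}$ differ in at most $r$ entries from a $(c,d,\alpha)$-coverable matrix. Given only $M$, we can deterministically construct in time $\fO(n^2)$ a linear circuit for $M$ of size
\[
\begin{cases}
\fO\bigl(n\log^{d}n+r\log n\bigr)&\text{if }\alpha=1,\\[2pt]
\fO\bigl(n^{2-1/\alpha}\log^{(d-1)/\alpha}n+r\log n\bigr)&\text{if }\alpha>1.
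\end{cases}
\]
The products $Mv$ and $v^\intercal M$ can then be computed within the same bound.
\end{theorem}

The difficulty is to find the subspaces. Equality is an equivalence relation, so a binary matrix has a canonical partition of its rows on every set of columns. In contrast, a row may lie in many candidate subspaces, and testing all $(d+1)$-tuples of rows for dependence is too slow. We do not try to recover an optimal cover. Instead, we repeatedly split sets of rows along any hyperplane that contains a constant fraction of the set. The key fact (Lemma~\ref{lem:frag}) is that this process cuts \emph{every} set of rows of rank $d$ into only $\fO(\log^{d-1}n)$ pieces. It therefore competes with all covers at once.

Next we ask which matrices are coverable. For binary matrices the Sauer--Shelah lemma identifies a single obstruction, a large shattered set. Over a general field there are two.

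A square matrix is \emph{superregular} if all its square submatrices are non-singular. A \emph{$t$-test} for $M$ is a column vector $y$, indexed by the columns of $M$, with at most $t$ non-zero entries. A row $x$ \emph{passes} the test if $xy=0$. A set of tests is \emph{shattered} if each of its subsets is exactly the set of tests passed by some row.

\begin{theorem}\label{thm:sauer}
Let $d\ge1$ and $k\ge2$. If $M$ has no superregular submatrix of order $d+1$ and no shattered set of $k$ many $(d+1)$-tests, then $M$ is $(c,d,(d+1)(k-1))$-coverable, where $c$ depends only on $d$ and $k$.
\end{theorem}

The second obstruction rules out small circuits of any shape. This leads to our main theorem.

\begin{theorem}\label{thm:dich}
Let $\cM$ be a class of matrices over a field $\F$ that is closed under taking submatrices and does not contain superregular matrices of arbitrarily large order. Then exactly one of the following holds.
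\begin{enumerate}
\item[(a)] There are $c,d,\alpha$ such that every matrix in $\cM$ is $(c,d,\alpha)$-coverable. Consequently, for some $\varepsilon>0$, every $n\times n$ matrix in $\cM$ can be preprocessed in time $\fO(n^2)$ into a linear circuit of size $\fO(n^{2-\varepsilon})$.
\item[(b)] For every sufficiently large $n$, some $n\times n$ matrix in $\cM$ requires linear circuits of size $\Omega(n^2/\log n)$.
\end{enumerate}
\end{theorem}

The assumption on superregular matrices holds automatically over finite alphabets, because the rows of a superregular matrix are pairwise distinct on any two columns. It also holds for every coverable class (see \S\,\ref{sec:dich}). It cannot be dropped from the theorem: real Cauchy matrices are superregular, so they do not satisfy (a), yet they have circuits of size $\tO(n)$~\cite{Ger}.

We now turn to twin-width. A \emph{$k$-division} of a matrix partitions its rows and its columns into $k$ non-empty intervals each, which yields $k^2$ \emph{cells}. Following~\cite{TW5}, the \emph{grid rank} of a matrix is the largest $k$ for which some $k$-division has all cells of rank at least $k$. A binary matrix of twin-width $w$ has an ordering that is $(2w+2)$-mixed-free~\cite{TW1}, and hence of grid rank less than $2w+2$. Banded and, more generally, quasiseparable matrices of bounded order have bounded grid rank, whatever their entries.

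\begin{theorem}\label{thm:grid}
Let $k\ge2$. If the rows and columns of $M\in\F^{n\times n}$ can be reordered so that the grid rank is less than $k$, then $M$ is $(2^{\fO(k^4)},k^2-1,1)$-coverable. Hence, without knowing the ordering, we can preprocess $M$ in time $\fO_k(n^2)$ and then compute $Mv$ and $v^\intercal M$ in time $\fO_k(n\log^{k^2-1}n)$.
\end{theorem}

In particular, for fixed $k$, the product of $M$ with any $n\times n$ matrix takes $\tO(n^2)$ field operations. This confirms the expectation of~\cite{TW5} in the unit-cost model, and in a stronger form: only one factor is restricted, and its ordering may be hidden. It also extends the main theorem of~\cite{KLO} from binary entries to all fields.

Larger values of $\alpha$ arise from piecewise polynomial kernels on hidden points of $\R^p$, for fixed $p$ (Proposition~\ref{prop:poly}). Examples are distance matrices in the $\ell_1$ or $\ell_\infty$ norm, min-plus products of inner dimension $p$, and the entrywise positive part of a matrix of rank $p$. All of these can be multiplied with vectors in time $\tO(n^{2-1/p})$, without recovering the points or the factors.

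Finally, the exponent in Theorem~\ref{thm:alg} cannot be improved. For $\alpha=1$ this is trivial.

\begin{theorem}\label{thm:lower}
For every integer $\alpha\ge2$ and every sufficiently large $n$, there is a $(2,\alpha-1,\alpha)$-coverable matrix in $\R^{n\times n}$ that requires linear circuits of size $\Omega(n^{2-1/\alpha})$.
\end{theorem}

\smallskip
\noindent\emph{Structure of the paper.} We describe the algorithm and prove Theorem~\ref{thm:alg} in \S\,\ref{sec:alg}. Theorems~\ref{thm:sauer} and~\ref{thm:dich} are proved in \S\,\ref{sec:dich}. In \S\,\ref{sec:ex} we prove Theorem~\ref{thm:grid} and treat piecewise polynomial kernels, and \S\,\ref{sec:concl} lists open questions. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\smallskip
\noindent\emph{Related work.} For binary matrices of VC-density $\alpha$, the exponent $2-1/\alpha$ is known; see~\cite{BDPST} and the discussion in~\cite{AASW}. Abboud, Akmal, Safier, and Wallheimer~\cite{AASW} show that it is optimal under the OMv conjecture. For binary matrices with $\alpha=1$, the bound of~\cite{BDPST} is better than ours by a logarithmic factor. For binary matrices with $\alpha>1$, Theorem~\ref{thm:alg} has no logarithmic loss and deterministic quadratic preprocessing, whereas the decomposition in~\cite{BDPST} is either randomized or takes time $\fO(n^{3-1/\alpha})$.

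Merging equal rows on blocks of columns is an old idea, used for instance in the mailman algorithm~\cite{LZ}. A one-level version for bounded VC-density is noted in~\cite{AASW}. Expressing rows through a few basis rows on nested blocks is familiar from hierarchical matrices~\cite{Hack}, where the clustering is normally derived from a known geometry. The logarithm in Lemma~\ref{lem:frag} comes from a shrinking argument in the spirit of Hopcroft's partition refinement~\cite{Hop}, which we combine with induction on the rank.

Covering numbers come from matroid theory. Geelen and Kabell~\cite{GK} and Geelen and Nelson~\cite{GN} study their growth when a uniform matroid is excluded as a \emph{minor}. We exclude only submatrices, but Lemma~\ref{lem:local} adapts an argument from that work. The marking of cells in \S\,\ref{sec:ex} is a linear-algebraic version of an argument for finite alphabets in~\cite{TW4}.

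\section{Algorithm for coverable matrices}\label{sec:alg}

Throughout this section, $M^*$ is a $(c,d,\alpha)$-coverable matrix that differs from $M$ in at most $r$ entries. It appears only in the analysis. For a set $J$ of columns, let $r(J)$ be the number of entries in these columns where $M$ and $M^*$ differ. Set
\[
N=\lceil c(d+1)^\alpha\rceil .
\]
On any $d+1$ columns, the rows of $M^*$ lie in a union of at most $N$ hyperplanes. All hyperplanes in this paper pass through the origin.

\subsection{Finding a popular hyperplane}

An \emph{$\eta$-approximation} of a finite set system is a subset $A$ of the ground set such that, for every set $R$ of the system, the fractions of $A$ and of the ground set that lie in $R$ differ by at most $\eta$. We use the following result of Chazelle and Matou\v{s}ek~\cite{CM}. Suppose that, for every subset $A$ of the ground set, the traces of the system on $A$ can be listed in time bounded by a fixed polynomial in $|A|$. Then, for fixed $\eta>0$, an $\eta$-approximation of constant size can be computed deterministically in time linear in the size of the ground set.

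\begin{lemma}\label{lem:find}
Given a list of $q$ vectors in $\F^{d+1}$, in time $\fO(q)$ we can either return a hyperplane that contains at least $q/(4N)$ of them, or report failure. Failure occurs only if every hyperplane contains fewer than $q/(2N)$ of them.
\end{lemma}

\begin{proof}
Consider the set system on the $q$ list positions that is defined by the proper subspaces of $\F^{d+1}$. Its traces on a subset $A$ are those of the subspaces spanned by at most $d$ vectors of $A$, so they can be listed in polynomial time. Compute an $\eta$-approximation $A$ with $\eta=1/(8N)$. By exhaustive search, find a proper subspace that contains the most vectors of $A$, and extend it to a hyperplane $H$. Return $H$ if it contains at least $q/(4N)$ of the input vectors, and fail otherwise. If some hyperplane contains a $1/(2N)$ fraction of the input, then $H$ contains a fraction of at least $1/(2N)-2\eta=1/(4N)$. \qed
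\end{proof}

\subsection{Refining a partition by hyperplanes}

Let $X$ be a set of $p$ rows. We insert columns one at a time, and write $J$ for the set of columns inserted so far. We maintain a partition $\cP$ of $X$ whose parts are of two kinds.
\begin{itemize}
\item A \emph{live} part $P$ stores a set $B_P\subseteq J$ of at most $d$ columns, such that the columns of $M[P,B_P]$ span the column space of $M[P,J]$.
\item A \emph{dissolved} part is a single row, and is never touched again.
\end{itemize}
Initially $J=\emptyset$, and $X$ is the only part. It is live, with $B_X=\emptyset$. Figure~\ref{fig:insert} shows how a column is inserted.

\begin{figure}[ht]
\small
\textbf{Input:} a new column $j$
\begin{algorithmic}
\ForAll{parts $P$ that are live before the insertion}
  \State $C\gets B_P\cup\{j\}$
  \While{$P$ is live and $\rank M[P,C]=d+1$}
    \State apply Lemma~\ref{lem:find} to the rows of $M[P,C]$
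    \If{a hyperplane $H\subset\F^C$ is returned}
      \State move the rows of $P$ that lie in $H$ to a new live part $P'$ \Comment{a \emph{split}}
      \State $B_{P'}\gets$ a subset of $C$ indexing a column basis of $M[P',C]$
    \Else
      \State replace $P$ by $|P|$ dissolved parts
    \EndIf
  \EndWhile
  \If{$P$ is live}
    \State $B_P\gets$ a subset of $C$ indexing a column basis of $M[P,C]$
  \EndIf
\EndFor
\end{algorithmic}
\caption{Inserting a column.}\label{fig:insert}
\end{figure}

The columns of $M[P,C]$ span the column space of $M[P,J\cup\{j\}]$, and this remains true for every subset of $P$. Each resulting live part has rank at most $d$ on $C$, so the invariant is preserved. A split leaves $P$ non-empty, since $P$ has full rank on $C$. One iteration of the inner loop takes time $\fO(|P|)$, and a split multiplies $|P|$ by at most $1-1/(4N)$. Summing a geometric series, \emph{an insertion takes time $\fO(p)$}.

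The following lemma is the core of the analysis. It makes no assumption on $M$.

\begin{lemma}\label{lem:frag}
Suppose that the columns of $J$ have been inserted, and let $\lambda=4N\ln p$. Every set $G\subseteq X$ with $\rank M[G,J]\le\rho$, where $\rho\ge1$, meets at most $2(\lambda+1)^{\rho-1}$ live parts.
\end{lemma}

\begin{proof}
Identify rows with their restrictions to $J$. Replace each hyperplane $H\subset\F^C$ used by the algorithm with its preimage under the projection $\F^J\to\F^C$. Each split then replaces a part $P$ by $P\cap H$ and $P\setminus H$, where $H$ is a hyperplane of $\F^J$ and
\[
0<|P\setminus H|\le\Bigl(1-\frac1{4N}\Bigr)|P| .
\]
We argue by induction on $\rho$.

Let $\rho=1$. A hyperplane does not separate two zero vectors, nor two non-zero multiples of the same vector. So $G$ meets at most two live parts.

Let $\rho\ge2$. We follow a subset $G'\subseteq G$ that always lies within one part, starting with $G'=G$. Suppose that the part $P$ containing $G'$ is split by $H$.
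\begin{itemize}
\item If $G'\subseteq H$, we keep $G'$, which now lies in $P\cap H$.
\item Otherwise we \emph{shed} the set $G'\cap H$ and continue with $G'\setminus H$, which lies in $P\setminus H$. The span of $G'$ is not contained in $H$, so the shed set has rank at most $\rho-1$.
\end{itemize}
We stop if the part containing $G'$ is dissolved.

The part containing $G'$ never grows, is never empty, and its size is multiplied by at most $1-1/(4N)$ at each shedding step. Hence there are at most $4N\ln p=\lambda$ such steps. In the end, $G$ is the union of the shed sets and of $G'$, and $G'$ meets at most one live part. By induction, $G$ meets at most
\[
1+\lambda\cdot2(\lambda+1)^{\rho-2}\le2(\lambda+1)^{\rho-1}
\]
live parts. \qed
\end{proof}

Set $\phi=2(4N\ln n+1)^{d-1}\in\fO(\log^{d-1}n)$.

\begin{lemma}\label{lem:count}
After the insertion of a non-empty set $J$ of columns,
\[
|\cP|\le \phi\, c\,|J|^\alpha+3r(J).
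\]
\end{lemma}

\begin{proof}
Call a row \emph{clean} if $M$ and $M^*$ agree on it in all columns of $J$. At most $r(J)$ rows are not clean. The clean rows of $X$ can be partitioned into at most $c|J|^\alpha$ sets of rank at most $d$ on $J$. By Lemma~\ref{lem:frag}, at most $\phi c|J|^\alpha$ live parts contain a clean row. There are at most $r(J)$ other live parts.

Now consider a set $P$ that was dissolved after a failure on the columns $C\subseteq J$. Restricted to $C$, its clean rows lie in at most $N$ hyperplanes. By Lemma~\ref{lem:find}, each of these contains fewer than $|P|/(2N)$ rows of $P$. So more than half of the rows of $P$ are not clean. The dissolved sets are pairwise disjoint, so they contain at most $2r(J)$ rows in total. \qed
\end{proof}

\subsection{Building the circuit}

We define a recursive procedure $\textsc{Compile}(X,Y)$ for a set $X$ of $p$ rows and a set $Y$ of columns. For each $x\in X$ it creates a gate that computes $\sum_{j\in Y}M_{x,j}v_j$. If $p<2d$, it does so directly with $p|Y|$ wires, and we speak of a \emph{base call}. Otherwise it performs three steps.

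\begin{enumerate}
\item \emph{Cut $Y$ into blocks.} Start the refinement on $X$ and insert the columns of $Y$ in any order. Suppose that inserting a column $j$ makes $|\cP|$ exceed $p/(2d)$. Then the columns inserted before $j$ form a \emph{closed block} $J$ with \emph{separator} $j$. We store with $J$ the partition as it was just before the insertion of $j$, and restart the refinement from scratch with the next column. The columns left at the end form the \emph{last block}, which has no separator and is stored with its current partition. Blocks may be empty. Every stored partition has at most $p/(2d)$ parts.

\item \emph{Recurse on basis rows.} For each non-empty block $J$ and each part $P$ of its partition, choose at most $d$ rows of $P$ that span the row space of $M[P,J]$. For a dissolved part, take its only row. For a live part, a linear relation among the rows of $M[P,B_P]$ also holds on $J$. So the basis rows, and the coefficients expressing the other rows, can be found from $M[P,B_P]$ in time $\fO(|P|)$. Let $X_J$ be the set of chosen rows. Then $|X_J|\le p/2$. Call $\textsc{Compile}(X_J,J)$.

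\item \emph{Combine.} On each block $J$, a row $x\in X$ is a linear combination of at most $d$ rows of $X_J$. The gate for $x$ receives the corresponding wires, at most $d$ for each block. It also receives one wire with label $M_{x,j}$ from the input $v_j$, for each separator $j$.
\end{enumerate}

The resulting circuit is correct for every input matrix. Only its size depends on the structure of $M$.

\begin{proof}[of Theorem~\ref{thm:alg}]
Run $\textsc{Compile}([n],[n])$. A call at recursion depth $t$ has at most $n/2^t$ rows, and the calls at depth $t$ have pairwise disjoint column sets. In particular, the depth is $\fO(\log n)$.

\emph{Time.} Apart from its recursive calls, a call takes time $\fO((p+1)|Y|)$. This includes copying the partition before each insertion. The total is $\sum_t\fO((n/2^t+1)\,n)=\fO(n^2)$.

\emph{Size.} The base calls have pairwise disjoint column sets, so together they use at most $2dn$ wires. Give each block the \emph{weight} $p$, the number of rows of the call that created it. A block and its separator account for at most $(d+1)p$ wires in Step~3. It thus suffices to bound the total weight of all blocks.

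Consider a closed block $J$ of weight $p$ at depth $t$, and let $J^+$ be $J$ together with its separator. By Lemma~\ref{lem:count},
\[
\frac{p}{2d}<\phi c\,|J^+|^\alpha+3r(J^+).
\]
So $p<12d\,r(J^+)$ or $p<4cd\phi\,|J^+|^\alpha$. In the second case we write $p=p^{1-1/\alpha}p^{1/\alpha}$ and bound the last factor. In both cases,
\[
p\le 12d\,r(J^+)+(4cd\phi)^{1/\alpha}\,(n/2^t)^{1-1/\alpha}\,|J^+| .
\]
The sets $J^+$ at depth $t$ are pairwise disjoint. The total weight $W$ of all closed blocks therefore satisfies
\begin{equation}\label{eq:W}
W\in\fO\Bigl(\sum_{t}\bigl(r+\phi^{1/\alpha}\,n\,(n/2^t)^{1-1/\alpha}\bigr)\Bigr),
\end{equation}
where $t$ ranges over $\fO(\log n)$ depths.

Each call that is not a base call has exactly one last block. Link this block to the block that spawned the call, if there is one. The last blocks then form disjoint chains, each of which starts at the root call or hangs from its own closed block. Weights at least halve along each link. So the last blocks have total weight at most $2n+W$.

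The circuit thus has size $\fO(n+W)$. For $\alpha=1$, \eqref{eq:W} gives $W\in\fO((r+\phi n)\log n)$. For $\alpha>1$ the second terms form a geometric series, and $W\in\fO(r\log n+\phi^{1/\alpha}n^{2-1/\alpha})$. Substituting $\phi\in\fO(\log^{d-1}n)$ proves the theorem. \qed
\end{proof}

\noindent\emph{Unknown parameters.} The algorithm uses only $d$ and $N$. If these are unknown, enumerate all pairs $(d,N)$ and run the $i$-th pair for at most $n^2\log n/i^2$ steps. Keep the smallest circuit found, with the na\"ive circuit as a fallback. For large $n$ the run with the correct pair finishes. The size bounds of Theorem~\ref{thm:alg} then hold with $\fO(n^2\log n)$ preprocessing.

\section{A dichotomy for submatrix-closed classes}\label{sec:dich}

We first note that a $(c,d,\alpha)$-coverable matrix has no superregular submatrix of order $q>dN$, with $N$ as in \S\,\ref{sec:alg}. Indeed, on any $d+1$ columns of such a submatrix, every hyperplane contains at most $d$ of its $q$ rows. The next lemma is a converse on $d+1$ columns.

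\begin{lemma}\label{lem:local}
Let $d\ge1$, and suppose that $M$ has no superregular submatrix of order $d+1$. On any set $C$ of $d+1$ columns, the rows of $M$ lie in a union of at most $N_0=\binom{2d+1}{d}$ hyperplanes.
\end{lemma}

\begin{proof}
Let $S$ be an inclusion-maximal, possibly empty, set of rows such that all square submatrices of $M[S,C]$ are non-singular. By assumption, $|S|\le d$.

For $S'\subseteq S$ and $C'\subseteq C$ with $|C'|=|S'|+1$, consider the map that sends $z\in\F^C$ to the determinant of $M[S',C']$ with the extra row $z|_{C'}$. This is a linear form. It is non-zero, since its coefficients on $C'$ are, up to sign, minors of $M[S,C]$, or $1$ if $S'=\emptyset$. There are at most
\[
\sum_{i}\binom{d}{i}\binom{d+1}{i+1}=\binom{2d+1}{d}
\]
such forms. By the maximality of $S$, every row outside $S$ is annihilated by one of them. A row $x\in S$ is annihilated by any of the forms with $S'=\{x\}$. \qed
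\end{proof}

We use the Sauer--Shelah lemma~\cite{Sauer,Shelah} in the following form: a family of subsets of a $q$-element set that shatters no $k$ elements has at most $\sum_{i<k}\binom qi\le(q+1)^{k-1}$ members.

\begin{proof}[of Theorem~\ref{thm:sauer}]
Let $J$ be a set of $m$ columns. If $m\le d$, then $\tau_d(J)\le1$, so assume $m>d$. For every $C\subseteq J$ of size $d+1$, Lemma~\ref{lem:local} gives at most $N_0$ non-zero tests supported in $C$, such that each row passes at least one of them. Altogether we have $q\le N_0m^{d+1}$ tests.

Let the \emph{type} of a row be the set of these tests that it passes. No $k$ tests are shattered, so there are at most $(q+1)^{k-1}$ types.

Let $G$ be the set of rows of one type. For every $C$ as above, all rows of $G$ pass a common non-zero test supported in $C$. Hence any $d+1$ columns of $M[G,J]$ are linearly dependent, that is, $\rank M[G,J]\le d$. It follows that
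\[
\tau_d(J)\le(q+1)^{k-1}\le(2N_0)^{k-1}\,m^{(d+1)(k-1)}.
\]
\qed
\end{proof}

For the lower bound we count zero patterns, following a standard approach. The \emph{zero pattern} of a matrix, or of any list of field elements, is the set of positions of its zeros. R\'onyai, Babai, and Ganapathy~\cite{RBG} showed that, over any field, a list of $L$ polynomials of degree at most $D$ in $w$ variables takes on at most $\binom{LD+w}{w}$ zero patterns.

\begin{lemma}\label{lem:patterns}
Let $s\ge k\ge2$. The $k\times k$ matrices over $\F$ that have linear circuits of size at most $s$ exhibit $2^{\fO(s\log s)}$ distinct zero patterns.
\end{lemma}

\begin{proof}
After deleting isolated gates other than inputs and outputs, such a circuit has $\fO(s)$ nodes. So there are $s^{\fO(s)}$ choices for its graph, together with its inputs and outputs. Fix one of them. Each matrix entry is a sum, over paths, of products of wire labels. It is thus a polynomial of degree at most $s$ in at most $s$ variables. These $k^2$ polynomials take on at most $\binom{k^2s+s}{s}\in2^{\fO(s\log s)}$ zero patterns. \qed
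\end{proof}

\begin{proof}[of Theorem~\ref{thm:dich}]
The two alternatives exclude each other. Choose $d\ge1$ such that $\cM$ contains no superregular matrix of order $d+1$. If the shattered sets of $(d+1)$-tests in matrices of $\cM$ have bounded size, then Theorems~\ref{thm:sauer} and~\ref{thm:alg} give~(a). We assume that their size is unbounded and prove~(b).

Let $n$ be large and set $k=\lfloor n/(d+1)\rfloor$. Take $M\in\cM$ with a shattered set of $n$ many $(d+1)$-tests. Then $M$ has at least $2^n$ rows. The tests are linearly independent, because for each of them some row fails it and passes all the others. So $M$ has at least $n$ columns. Select $k$ of the tests, $y_1,\dots,y_k$, and a set $J$ of exactly $n$ columns that contains their supports.

Let $Z\subseteq[k]\times[k]$ be arbitrary. By shattering, there are rows $x_1,\dots,x_k$, not necessarily distinct, such that $x_iy_j=0$ exactly when $(i,j)\in Z$. Choose a set $X$ of exactly $n$ rows that contains them. The $n\times n$ matrix $M[X,J]$ belongs to $\cM$.

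Suppose that all $n\times n$ matrices in $\cM$ have circuits of size at most $s$. Take such a circuit for $M[X,J]$. Precede it with the map $u\mapsto\sum_ju_jy_j$, which uses at most $k(d+1)\le n$ wires. Then copy its outputs for $x_1,\dots,x_k$, using $k$ more wires. This is a circuit of size at most $s+2n$ for the matrix $(x_iy_j)_{i,j}$, whose zero pattern is $Z$.

Since $Z$ was arbitrary, Lemma~\ref{lem:patterns} gives $k^2\in\fO((s+n)\log(s+n))$. Hence $s\in\Omega(n^2/\log n)$. \qed
\end{proof}

\section{Bounded grid rank and piecewise polynomial kernels}\label{sec:ex}

An \emph{$(a,b)$-grid} in a binary matrix is a partition of its rows into $a$ intervals and of its columns into $b$ intervals, such that every cell contains a $1$. We need the Marcus--Tardos theorem~\cite{MT}, with the bound of Fox~\cite{Fox}: there is an integer $\mu(t)\in2^{\fO(t)}$ such that every binary $g\times m$ matrix with at least $\mu(t)\max(g,m)$ ones has a $(t,t)$-grid.

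\begin{proof}[of Theorem~\ref{thm:grid}]
Coverability does not depend on the ordering, so assume that $M$ has grid rank less than $k$. Let $J$ be a set of $m$ columns, and let $A$ be the restriction of $M$ to $J$. A division of $A$ extends to a division of $M$ with larger cells. So $A$ has no $k$-division in which all cells have rank at least $k$. Set $t=k^2$ and $\mu=\mu(t)$.

Cut the rows of $A$ greedily into consecutive intervals $I_1,\dots,I_q$, ending each as soon as its rank reaches $t$. The remaining rows have rank less than $t$. Each $I_i$ consists of a set of rank $t-1$ and one more row. Hence
\[
\tau_{t-1}(J)\le2q+1,
\]
and it remains to bound $q$.

Define a binary $q\times m$ matrix $Z$ as follows. Set $Z_{i,j}=1$ if the $j$-th column of $A$, restricted to $I_i$, is not in the span of the preceding columns restricted to $I_i$. Every row of $Z$ has exactly $t$ ones.

We claim that $Z$ has no $(k,t)$-grid. Suppose it has one, and merge its column intervals into $k$ consecutive groups of $k$. This induces a $k$-division of $A$, where the rows after $I_q$ join the last row interval. Consider a cell of this division, with row set $R$. It contains $k$ distinct columns $j$ such that $Z_{i,j}=1$ for some $i$ with $I_i\subseteq R$. Each such column is outside the span of the preceding columns on $I_i$, and therefore also on $R$. These $k$ columns are thus linearly independent on $R$. So every cell has rank at least $k$, a contradiction.

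Now cut the rows of $Z$ greedily into consecutive groups. We close a group as soon as its ones occupy at least $\mu$ distinct columns. The final group may remain unclosed.

There are fewer than $m$ closed groups. Otherwise, replace each of the $g\ge m$ closed groups by the entrywise OR of its rows. The resulting matrix has at least $\mu g$ ones, so it has a $(t,t)$-grid. This yields a $(k,t)$-grid in $Z$.

The ones of any group occupy fewer than $\mu+t$ columns. No $k$ rows of $Z$ are equal, as they would yield a $(k,t)$-grid. So every group has at most $(k-1)\binom{\mu+t}{t}$ rows. Altogether,
\[
q\le(k-1)\binom{\mu+t}{t}\,m\in2^{\fO(k^4)}\,m .
\]
Thus $M$ is $(2^{\fO(k^4)},k^2-1,1)$-coverable. The time bounds follow from Theorem~\ref{thm:alg}. \qed
\end{proof}

The dimension $k^2-1$ is best possible for this covering statement. A generic matrix with $k^2-1$ columns has grid rank less than $k$, and covering its rows with subspaces of smaller dimension takes a number of subspaces that grows with the number of rows.

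The case $\alpha=1$ contains more than bounded grid rank. For example, take the entrywise product of a matrix of rank $d$ with a binary matrix that has at most $cm$ distinct rows on any $m$ columns. It is $(c,d,1)$-coverable, since rows with the same binary pattern span a space of dimension at most $d$.

For our last example, say that $f\colon\R^p\to\R$ is \emph{piecewise polynomial of complexity $g$} if the following holds. There are at most $g$ polynomials of degree at most $g$, such that on each set where their signs are constant, $f$ agrees with a polynomial of degree at most $g$.

\begin{proposition}\label{prop:poly}
Fix $p,g\ge1$. Let $M_{i,j}=f_j(x_i)$, where $x_1,\dots,x_n\in\R^p$ and each $f_j$ is piecewise polynomial of complexity $g$. Then $M$ is $\bigl(c,\binom{p+g}{p},p\bigr)$-coverable, where $c$ depends only on $p$ and $g$. Hence, given only its entries, $M$ can be preprocessed in time $\fO(n^2)$ for products in time $\tO(n^{2-1/p})$.
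\end{proposition}

\begin{proof}
The pieces of the functions in a set $J$ of $m$ columns are defined by at most $gm$ polynomials of degree at most $g$. These realize $\fO(m^p)$ sign vectors on $\R^p$~\cite{PR}. On the points with a given sign vector, each $f_j$ with $j\in J$ is a single polynomial of degree at most $g$. The corresponding rows therefore have rank at most $\binom{p+g}{p}$ on $J$. Theorem~\ref{thm:alg} gives the time bounds. \qed
\end{proof}

The examples in \S\,\ref{sec:intro} are obtained by taking $f_j(x)$ to be $\|x-y_j\|_1$, $\|x-y_j\|_\infty$, $\min_{\ell}(x_\ell+y_{j,\ell})$, or $\max(0,\langle x,y_j\rangle)$, for points $y_j\in\R^p$.

\section{Conclusions}\label{sec:concl}

Covering numbers play the same role over arbitrary fields as the shatter function does for binary matrices. Linear growth gives near-linear products, and polynomial growth gives truly subquadratic products. In both cases quadratic preprocessing suffices, with no certificate of the structure. For submatrix-closed classes without large superregular matrices, the only alternative to polynomial growth is a nearly quadratic circuit lower bound.

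Three questions remain open. First, can the logarithmic factors in Theorem~\ref{thm:alg} be removed while keeping quadratic preprocessing? Second, we treat exact rank and constant $d$ only. A version for numerical rank, or for slowly growing $d$, would be needed to handle the smooth kernels of the fast multipole method. Third, is there also a gap between $n^{2-\varepsilon}$ and $n^2/\log n$ for submatrix-closed classes that do contain large superregular matrices? Covering numbers cannot decide this, since they are equally large for Cauchy matrices and for generic ones.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We combine norm graphs with the classical transcendence degree bound for circuits. By Koll\'ar, R\'onyai, and Szab\'o~\cite{KRS}, for every integer $\alpha\ge2$ and every sufficiently large $n$ there is an $n$-vertex graph with $\Omega(n^{2-1/\alpha})$ edges in which any $\alpha$ vertices have at most $\alpha!$ common neighbors. Obtain $M$ from its adjacency matrix by replacing the ones with real numbers that are algebraically independent over $\mathbb{Q}$.

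\paragraph{Coverability.} Let $J$ be a set of $m$ columns. The rows with at most $\alpha-1$ non-zero entries in $J$ lie in at most $m^{\alpha-1}$ coordinate subspaces of dimension at most $\alpha-1$. There are at most $\alpha!\binom{m}{\alpha}\le m^\alpha$ other rows, and each of them spans a line. Hence $\tau_{\alpha-1}(J)\le2m^\alpha$.

\paragraph{Circuit size.} Suppose that a linear circuit of size $s$ computes $M$. Every entry of $M$ is a polynomial with integer coefficients in the $s$ wire labels. The entries therefore lie in a field of transcendence degree at most $s$ over $\mathbb{Q}$. Since $\Omega(n^{2-1/\alpha})$ of them are algebraically independent, $s\in\Omega(n^{2-1/\alpha})$. \qed

\end{document}
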